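# Adaptive extragradient algorithms on Hadamard manifolds: counterexamples and a short convergence proof for corrected versions

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan, Chen, Li and Ou proposed five adaptive extragradient algorithms for variational inequalities on Hadamard manifolds. They stated that each converges when a solution exists and the vector field is pseudo-monotone and Lipschitz continuous. We show that this is false as stated: four of the algorithms can fail on the hyperbolic plane, and the fifth can fail on $\mathbb H^2\times\mathbb R$. We then give one short proof for corrected versions of all five. It assumes that a solution exists and that the field is Lipschitz on the whole manifold and pseudo-monotone on the feasible set. In constant curvature the corrected algorithms converge throughout the original parameter ranges. This covers all five original algorithms in Euclidean space and the original fifth algorithm in hyperbolic space. On an arbitrary Hadamard manifold they converge after adding a restart rule that uses neither a Lipschitz constant nor a curvature bound. In both settings, strong pseudo-monotonicity gives an error bound and $R$-linear convergence.

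**Keywords** Variational inequality · Extragradient algorithm · Hadamard manifold · Pseudo-monotone vector field · Counterexample

**Mathematics Subject Classification** 47J20 · 49J40 · 90C33

## 1 Introduction

Extragradient methods solve a variational inequality by making a trial step and then correcting it. On a curved space the correction can start either from the current iterate or from the trial point. This paper shows that the choice can decide whether the method converges.

### 1.1 Our contributions

Write A1–A5 for Algorithms 3.1–3.5 of Tan, Chen, Li and Ou [1]. The main result of that paper, [1, Theorems 3.1–3.5], says that they converge on every Hadamard manifold. **This result is false, so it cannot be proved at its stated strength.** We refute it and prove a corrected form.

1. For every admissible choice of parameters, each of A1–A4 fails on some smooth unconstrained problem in $\mathbb H^2$. For suitable admissible parameters, A5 has a periodic orbit on a constrained problem in $\mathbb H^2\times\mathbb R$ (Section 4).
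2. Suppose that a solution exists and that the field is Lipschitz on the manifold and pseudo-monotone on the feasible set. If the correction is computed in the tangent space at the trial point, all five methods converge in constant curvature (Theorem 3.1). This leaves A1–A5 unchanged in Euclidean space, and it leaves A5 unchanged on every manifold.
3. Under the same assumptions, the corrected methods with restarts converge on every Hadamard manifold (Theorem 3.2).
4. In the settings of items 2 and 3, strong pseudo-monotonicity gives the error bounds and linear rates sought in [1] (Theorem 3.3).

All five methods are handled at once. In the tangent space at the trial point, each replaces the vector pointing to the current iterate by a shorter vector, without decreasing its component towards any solution. The law of cosines then gives descent. No result of [1] is used.

### 1.2 Background and organization

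Let $C$ be a closed convex subset of a Hadamard manifold $\mathcal X$, and let $B$ be a vector field. Following Németh [2], we consider the problem

$$\text{find } p\in C \text{ such that } \langle Bp,\log_p x\rangle\ge 0\quad\text{for all }x\in C. \tag{1.1}$$

The algorithms of [1] descend from Korpelevich's method [3] through the subgradient extragradient method [4], the projection and contraction method [5] and Tseng's method [6]. In Hilbert space, unified treatments of such methods by separating half-spaces are known [7, 8]. The linear algebra in Lemmas 3.1 and 3.2 is a variant of that idea.

The closest work on manifolds is that of Zhang, Zhang and Sra [9]. Their corrected extragradient method for saddle problems is the unconstrained, fixed-step form of A5. The idea of correcting from the trial point, and estimates like (3.6) below, are theirs. They also observed that the curvature penalty disappears when the upper and lower curvature bounds coincide. Martínez-Rubio, Roux, Criscitiello and Pokutta [10] proved that the iterates of that method stay in a ball if the step is chosen from curvature bounds and the initial distance to a solution. The first half of our proof of Theorem 3.2 follows this pattern. Our restart rule is a version of the familiar doubling and expanding truncation devices; see [11].

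Hu et al. [12] analysed the correction from the current iterate for unconstrained monotone problems, with small steps that depend on curvature. Example 4.1 shows that the adaptive rule of [1] is no substitute for such a restriction. Other Euclidean arguments that do not transfer to Hadamard manifolds are discussed in [13].

Section 2 collects the geometric tools. Section 3 contains the corrected algorithms and their analysis, Section 4 the counterexamples, and Section 5 some remaining questions.

## 2 Notation and terminology

Throughout, $\mathcal X$ is a finite-dimensional Hadamard manifold with distance $d$, and $\log_x=\exp_x^{-1}$. We write $\mathbb B(p,R)$ for a closed ball and $\mathrm{PT}_{y,x}$ for parallel transport from $x$ to $y$ along the geodesic. The normal cone of $C$ at $r\in C$ is

$$N_C(r)=\{n\in T_r\mathcal X:\ \langle n,\log_r x\rangle\le0\text{ for all }x\in C\}.$$

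The solution set of (1.1) is $\Gamma=\{p\in C:-Bp\in N_C(p)\}$.

The field $B$ is *$L$-Lipschitz* if $\|\mathrm{PT}_{y,x}Bx-By\|\le L\,d(x,y)$ for all $x,y$. It is *$\eta$-strongly pseudo-monotone* on $C$, where $\eta>0$, if

$$\langle Bx,\log_xy\rangle\ge0\ \Longrightarrow\ \langle By,\log_yx\rangle\le-\eta\, d^2(x,y)\qquad(x,y\in C).$$

It is *pseudo-monotone* on $C$ if this holds with $\eta=0$.

We use four standard facts.

* The law of cosines in nonpositive curvature [14, Chapter V] says that
$$\|\log_r x-\log_r y\|\le d(x,y).\tag{2.1}$$
* The nearest point $r=P_Cz$ exists, is unique, and satisfies $\log_rz\in N_C(r)$ [15].
* If $V$ is a continuous vector field on a nonempty compact convex set $K$, then $-Vr\in N_K(r)$ for some $r\in K$ [2].
* The function $\frac12d^2(\cdot,p)$ is smooth, with gradient $-\log_rp$ at $r$. Let $\Lambda(p,R)$ be the largest eigenvalue of its Hessian over $\mathbb B(p,R)$. If $r$ and $\exp_rw$ lie in this ball, Taylor's formula gives
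$$d^2(\exp_rw,p)\le d^2(r,p)-2\langle w,\log_rp\rangle+\Lambda(p,R)\|w\|^2.\tag{2.2}$$
Here $\Lambda(p,R)$ is finite, tends to $1$ as $R\to0$, and equals $1$ if $\mathcal X$ is flat.

Both kinds of trial step in [1] are covered by the following definition.

**Definition 2.1** Let $g\in\mathcal X$ and $v\in T_g\mathcal X$. A *predictor* for $(g,v)$ is a pair $(r,n)$ with $r\in C$ and $n\in N_C(r)$, of one of two types:

* (E), explicit: $r=P_C(\exp_gv)$ and $n=\log_r\exp_gv$;
* (I), implicit: $n=\log_rg+\mathrm{PT}_{r,g}v$.

In Euclidean space both types give $r=P_C(g+v)$ and $n=g+v-r$.

**Lemma 2.1** *Predictors of both types exist, and $d(r,c)\le d(g,c)+\|v\|$ for every $c\in C$.*

*Proof* For both types $\|n-\log_rg\|\le\|v\|$; for (E) this is (2.1). Put $y=\log_rc$. Since $\langle n,y\rangle\le0$,

$$\|y\|\le\|y-n\|\le\|y-\log_rg\|+\|v\|\le d(g,c)+\|v\|.$$

Type (E) clearly exists. For (I), take $K=C\cap\mathbb B(c,R)$ with $R>d(g,c)+\|v\|$. The third fact, applied to $Vx=-\log_xg-\mathrm{PT}_{x,g}v$, gives a predictor relative to $K$. The bound just proved puts $r$ in the interior of the ball, so $N_K(r)=N_C(r)$. ∎

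**Lemma 2.2** *Let $B$ be $L$-Lipschitz on $\mathcal X$ and let $\bar\lambda>0$. Let $S\subset\mathcal X$ be bounded, or let $S=\mathcal X$ have constant curvature. There is $L'>0$ such that every predictor $(r,n)$ for $(g,-\lambda Bg)$, with $g\in S$ and $0<\lambda\le\bar\lambda$, satisfies*

$$\|\log_rg-n-\lambda Br\|\le L'\lambda\,d(g,r).$$

*Proof* Put $v=-\lambda Bg$ and $\Delta=n-\log_rg-\mathrm{PT}_{r,g}v$. The vector to be estimated is $\lambda(\mathrm{PT}_{r,g}Bg-Br)-\Delta$. For type (I), and in flat space, $\Delta=0$ and we can take $L'=L$.

For type (E) in curved space, it suffices to bound $\|B\|$ on $S$ and to show $\|\Delta\|\le M\|v\|\,d(g,r)$ with a uniform $M$.

The first point is clear for bounded $S$. In hyperbolic space, transport $Bg$ around a triangle of fixed shape with vertex $g$, lying in a totally geodesic plane tangent to $Bg$. This rotates $Bg$ through a fixed angle $\delta\in(0,\pi)$. Hence $2\sin(\delta/2)\|Bg\|$ is at most $L$ times the perimeter.

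For the second point, if $d(g,r)\ge1$, use $\|\Delta\|\le2\|v\|$. Otherwise write $r=\exp_gu$ with $\|u\|\le1$. The function

$$\Phi(g,u,v)=\mathrm{PT}_{g,r}(\log_r\exp_gv-\log_rg)-v$$

is smooth and vanishes when $u=0$ or $v=0$. Integrating its mixed derivative gives $\|\Delta\|=\|\Phi\|\le M\|u\|\|v\|$. Since $u$ and $v$ are bounded, $M$ is uniform over $S$, by compactness or by homogeneity. ∎

## 3 Main results

We assume the following conditions.

* **(C1)** $\Gamma\ne\emptyset$.
* **(C2)** $C$ is nonempty, closed and convex.
* **(C3)** $B$ is $L$-Lipschitz on $\mathcal X$ and pseudo-monotone on $C$. The sequences $\varpi_m\ge1$ and $\mu_m\ge0$ satisfy $\sum(\varpi_m-1)<\infty$ and $\sum\mu_m<\infty$.

These are the conditions of [1], with one clarification. There $B$ is given only on $C$, but it is evaluated at iterates that may lie outside $C$. We therefore take it to be defined and Lipschitz on $\mathcal X$. Both counterexamples satisfy this requirement.

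### 3.1 Five corrected extragradient algorithms

The five methods differ in two scalars $\lambda_m,\tau_m$ and in whether a half-space projection is made. The parameter ranges below are those of A1–A5, and $\zeta_m$ is defined in (3.1).

| Rule | Parameters | $\lambda_m$ | $\tau_m$ |
|---|---|---|---|
| 1 | $0<\beta<2/(1+\nu)$ | $\vartheta_m$ | $\beta$ |
| 2 | $1/(2-\nu)<\beta<1/\nu$ | $\beta\vartheta_m$ | $1/\beta$ |
| 3 | $0<\sigma<2\beta,\ \beta<1/\nu$ | $\beta\vartheta_m$ | $\sigma\zeta_m/\beta$ |
| 4 | $0<\sigma<2,\ 0<\beta<1/\nu$ | $\beta\vartheta_m$ | $\sigma\zeta_m$ |
| 5 | none | $\vartheta_m$ | $1$ |

**Algorithm 3.1** Choose $g_0\in\mathcal X$, $\vartheta_0>0$, $\nu\in(0,1)$, a rule and a type of predictor. For $m=0,1,\dots$ do the following.

*Step 1.* Take a predictor $(r_m,n_m)$ for $(g_m,-\lambda_mBg_m)$. Stop if $r_m=g_m$.

*Step 2.* In $T_{r_m}\mathcal X$ put

$$a_m=\log_{r_m}g_m,\qquad \ell_m=\|a_m\|,\qquad \alpha_m=n_m+\lambda_mBr_m,\qquad \zeta_m=\frac{\langle a_m,\alpha_m\rangle}{\|\alpha_m\|^2},\tag{3.1}$$

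with $\zeta_m=0$ if $\alpha_m=0$. Set

$$w_m=a_m-\tau_m\lambda_mBr_m-\kappa_mn_m,\qquad g_{m+1}=\exp_{r_m}w_m.\tag{3.2}$$

In rules 1–3, $\kappa_m\ge0$ is chosen to minimize $\|w_m\|$. In rules 4 and 5, $\kappa_m=\tau_m$. Finally put

$$\vartheta_{m+1}=\min\Big\{\frac{\nu\lambda_m\ell_m}{\|a_m-\alpha_m\|},\ \varpi_m\vartheta_m+\mu_m\Big\},\tag{3.3}$$

where division by zero gives $+\infty$.

**Remark 3.1** In rules 1–3, $w_m$ is the projection of $a_m-\tau_m\lambda_mBr_m$ onto the half-space $\{\langle n_m,\cdot\rangle\le0\}$. For type (I), and in flat space,

$$a_m-\alpha_m=\lambda_m(\mathrm{PT}_{r_m,g_m}Bg_m-Br_m),$$

so (3.3) is the step size rule of [1]. Hence in Euclidean space rules 1–5 are exactly A1–A5. On every $\mathcal X$, rule 5 with predictor (I) is exactly A5.

If the algorithm stops, then $-\lambda_mBg_m=n_m\in N_C(g_m)$, so $g_m\in\Gamma$. In the lemmas we assume that it does not stop. By (3.3),

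$$\|a_m-\alpha_m\|\le q_m\ell_m,\qquad\text{where } q_m=\nu\lambda_m/\vartheta_{m+1}.\tag{3.4}$$

**Lemma 3.1** *Suppose that $\mathcal X$ has constant curvature or that $\{g_m\}$ is bounded. Then $\vartheta_m$ has a positive limit, and there is $\rho\in(0,1)$ such that, for all large $m$,*

$$\tau_m>0,\qquad q_m\le\rho,\qquad \|a_m-\tau_m\alpha_m\|\le\rho\,\ell_m.$$

*Proof* By induction, $\vartheta_m\le\Theta:=(\vartheta_0+\sum\mu_i)\prod\varpi_i$. The increments of $\vartheta_m$ are thus at most $(\varpi_m-1)\Theta+\mu_m$, which is summable, so $\vartheta_m$ converges. Lemma 2.2 gives $\vartheta_{m+1}\ge\min\{\vartheta_m,\nu/L'\}$, so the limit is positive. Therefore $q_m\to q<1$, where $q=\nu$ in rules 1 and 5, and $q=\beta\nu$ in the others.

In rules 1, 2 and 5, $\tau_m=\tau$ is constant, and the table gives $0<\tau<2/(1+q)$. This means $|1-\tau|+\tau q<1$. The claim follows from

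$$\|a_m-\tau\alpha_m\|=\|(1-\tau)a_m+\tau(a_m-\alpha_m)\|\le(|1-\tau|+\tau q_m)\ell_m.$$

In rules 3 and 4, $\tau_m=s\zeta_m$ with a constant $s\in(0,2)$, and $\zeta_m>0$ once $q_m<1$. The vector $\zeta_m\alpha_m$ is the orthogonal projection of $a_m$ onto $\mathbb R\alpha_m$, so it lies within $q_m\ell_m$ of $a_m$. Hence

$$\|a_m-\tau_m\alpha_m\|^2=\ell_m^2-s(2-s)\|\zeta_m\alpha_m\|^2\le\big(1-s(2-s)(1-q_m^2)\big)\ell_m^2.\qquad∎$$

**Lemma 3.2** *Let $p\in\Gamma$ and $\tau_m\ge0$. Then*

$$\|w_m\|\le\|a_m-\tau_m\alpha_m\|,\qquad\langle a_m,\log_{r_m}p\rangle\le\langle w_m,\log_{r_m}p\rangle.\tag{3.5}$$

*If also $r_m,g_{m+1}\in\mathbb B(p,R)$, then*

$$d^2(g_{m+1},p)\le d^2(g_m,p)-\ell_m^2+\Lambda(p,R)\|w_m\|^2.\tag{3.6}$$

*Proof* The choice $\kappa_m=\tau_m$ gives $w_m=a_m-\tau_m\alpha_m$, and minimizing over $\kappa_m\ge0$ can only shorten this vector.

Put $y=\log_{r_m}p$. We have $\langle n_m,y\rangle\le0$ because $p\in C$, and $\langle Br_m,y\rangle\le0$ by pseudo-monotonicity. Since $a_m-w_m$ is a nonnegative combination of $n_m$ and $Br_m$, this proves (3.5).

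By (2.1), $d^2(g_m,p)\ge\ell_m^2-2\langle a_m,y\rangle+\|y\|^2$. Subtracting this from (2.2), taken at $r=r_m$ and $w=w_m$, gives (3.6). ∎

**Lemma 3.3** *If $\ell_m\to0$ and $d(g_m,p)$ converges for every $p\in\Gamma$, then $\{g_m\}$ converges to a point of $\Gamma$.*

*Proof* The sequence is bounded, so Lemma 3.1 applies, and $\alpha_m\to0$ by (3.4). Let $u$ be a cluster point. The corresponding subsequence of $\{r_m\}$ also tends to $u$, so $u\in C$. For $x\in C$,

$$\lambda_m\langle Br_m,\log_{r_m}x\rangle\ge\langle\alpha_m,\log_{r_m}x\rangle\to0.$$

As $\lambda_m$ has a positive limit, $u\in\Gamma$. Thus $d(g_m,u)$ converges, and its limit is $0$. ∎

**Theorem 3.1** *Assume (C1)–(C3), and let $\mathcal X$ have constant curvature. For each rule and either predictor, Algorithm 3.1 stops at a solution or converges to one. In particular, this holds for A1–A5 in Euclidean space and for A5 in hyperbolic space.*

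*Proof* Fix $p\in\Gamma$. For large $m$, Lemmas 3.1 and 3.2 give (3.5) and $\|w_m\|\le\rho\ell_m$. By Lemma 3.3, it suffices to show that $d(g_m,p)$ is eventually nonincreasing and that $\ell_m\to0$. In flat space both follow from (3.6), which gives

$$d^2(g_{m+1},p)\le d^2(g_m,p)-(1-\rho^2)\ell_m^2.$$

Otherwise, rescale the metric to curvature $-1$, which preserves the inequalities just quoted. Put $D=d(r_m,p)$ and $c=\langle a_m,\log_{r_m}p\rangle/D$, with $c=0$ if $D=0$. Define

$$F(t)=\cosh D\cosh t-c\,\sinh D\,\frac{\sinh t}{t},$$

extended continuously to $t=0$. The hyperbolic law of cosines and (3.5) give

$$\cosh d(g_m,p)=F(\ell_m),\qquad\cosh d(g_{m+1},p)\le F(\|w_m\|),\qquad c\le\|w_m\|.$$

For $t>\|w_m\|$ we have $c\sinh D\le t\cosh D$ and $t\cosh t\ge\sinh t$. Therefore

$$F'(t)\ge\cosh D\Big(\sinh t-\frac{t\cosh t-\sinh t}{t}\Big)=\cosh D\Big(\frac{\sinh t}{t}-e^{-t}\Big)\ge1-e^{-t}.$$

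Integrating from $\|w_m\|$ to $\ell_m$ yields

$$\cosh d(g_{m+1},p)\le\cosh d(g_m,p)-(1-\rho)\,\ell_m\,(1-e^{-\rho\ell_m}),$$

and both claims follow. ∎

In variable curvature the factor $\Lambda$ in (3.6) can outweigh the shortening, and Example 4.2 shows that Theorem 3.1 does not extend. Restarts supply the additional shortening.

**Algorithm 3.2** For $j=1,2,\dots$, run Algorithm 3.1 from the same point $g_0$, with $\vartheta_0$, $\mu_m$ and $\tau_m$ replaced by

$$\vartheta_0/j,\qquad\mu_m/j,\qquad\tau_m^{(j)}=1+(\tau_m-1)/j.$$

Abandon run $j$ and begin run $j+1$ as soon as

$$d^2(g_{m+1},g_0)+\sum_{i=0}^m\ell_i^2>j.$$

**Theorem 3.2** *Assume (C1)–(C3) on any Hadamard manifold. For each rule and either predictor, Algorithm 3.2 abandons only finitely many runs. Its last run stops at a solution or converges to one.*

*Proof* Lemmas 3.1–3.3 hold in every run with $\tau_m^{(j)}$ in place of $\tau_m$. Indeed, only the second part of Lemma 3.1 uses the value of $\tau_m$, and

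$$a_m-\tau_m^{(j)}\alpha_m=\Big(1-\frac1j\Big)(a_m-\alpha_m)+\frac1j(a_m-\tau_m\alpha_m).\tag{3.7}$$

Fix $p\in\Gamma$ and put $R=d(g_0,p)$. Constants in $O(\cdot)$ will be independent of $j$ and $m$. In run $j$ we have $\vartheta_m\le\Theta/j$, so $\lambda_m=O(1/j)$. Suppose that $d(g_m,p)\le R$. Lemmas 2.1 and 2.2 give

$$d(r_m,p)\le R+O(1/j),\qquad\ell_m=O(1),\qquad\|a_m-\alpha_m\|=O(1/j)\,\ell_m.$$

For large $j$ it follows that $\tau_m>0$. Also $\|\tau_m\alpha_m\|=O(\ell_m)$; in rules 3 and 4 this holds because $\|\zeta_m\alpha_m\|\le\ell_m$. By (3.5) and (3.7), $\|w_m\|=O(1/j)\,\ell_m$.

Thus, for $j$ above a threshold independent of $m$, both $r_m$ and $g_{m+1}$ lie in $\mathbb B(p,R+1)$, and (3.6) gives

$$d^2(g_{m+1},p)\le d^2(g_m,p)-\tfrac12\ell_m^2.$$

By induction this holds throughout the run. Hence $d^2(g_{m+1},g_0)\le4R^2$ and $\sum\ell_i^2\le2R^2$. Such a run is not abandoned if $j\ge6R^2$, so there is a last run.

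The last run may have an index below this threshold. If it does not stop, however, the restart test ensures that $\{g_m\}$ is bounded and $\sum\ell_m^2<\infty$. Then $\{r_m\}$ is bounded too. For each $p\in\Gamma$, Lemmas 3.1 and 3.2 give a constant $\Lambda$ such that

$$d^2(g_{m+1},p)\le d^2(g_m,p)+\Lambda\ell_m^2$$

for all large $m$. Therefore $d(g_m,p)$ converges, and Lemma 3.3 applies. ∎

### 3.2 Error bound and linear convergence

**Theorem 3.3** *Assume (C1)–(C3), and let $B$ be $\eta$-strongly pseudo-monotone on $C$. Let $\{g_m\}$ be an infinite sequence generated by Algorithm 3.1 in constant curvature, or by the last run of Algorithm 3.2 on any Hadamard manifold. Then $\Gamma=\{p\}$,*

$$d(g_m,p)\le\Big(1+\frac{1+q_m}{\eta\lambda_m}\Big)d(g_m,r_m)\quad\text{for every }m,\tag{3.8}$$

*and $g_m\to p$ $R$-linearly.*

*Proof* Applying strong pseudo-monotonicity to two solutions shows that they coincide. With $y=\log_{r_m}p$, (3.4) gives

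$$\eta\lambda_m\|y\|^2\le-\lambda_m\langle Br_m,y\rangle\le-\langle\alpha_m,y\rangle\le(1+q_m)\ell_m\|y\|.$$

Together with $d(g_m,p)\le\ell_m+\|y\|$, this proves (3.8). The factor in (3.8) is bounded by some $M$, by Lemma 3.1.

Choose $R>0$ so small that $\Lambda:=\Lambda(p,R)<\rho^{-2}$. The preceding proofs show that $g_m$ and $r_m$ tend to $p$. For large $m$, (3.6) and (3.8) therefore give

$$d^2(g_{m+1},p)\le\big(1-(1-\Lambda\rho^2)M^{-2}\big)\,d^2(g_m,p).\qquad∎$$

## 4 Counterexamples

We first recall the original algorithms. A1–A3 take the point $r_m$ of type (E), and A4 and A5 take a point of type (I). All five use the table, (3.1) and (3.3), with

$$n_m=a_m-\lambda_m\mathrm{PT}_{r_m,g_m}Bg_m.$$

With $H_m=\{x\in\mathcal X:\langle n_m,\log_{r_m}x\rangle\le0\}$, their updates are

$$g_{m+1}=\begin{cases}P_{H_m}\exp_{g_m}(-\tau_m\lambda_m\mathrm{PT}_{g_m,r_m}Br_m)&\text{(A1–A3)},\\ \exp_{g_m}(-\tau_m\mathrm{PT}_{g_m,r_m}\alpha_m)&\text{(A4)},\\ \exp_{r_m}(a_m-\alpha_m)&\text{(A5)}.\end{cases}$$

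If $r_m=\exp_{g_m}(-\lambda_mBg_m)$, then $n_m=0$, $H_m=\mathcal X$ and $\alpha_m=\lambda_mBr_m$. In that case A1–A4 all reduce to

$$g_{m+1}=\exp_{g_m}(-\tau_m\lambda_m\mathrm{PT}_{g_m,r_m}Br_m).\tag{4.1}$$

**Example 4.1** *Fix one of A1–A4 and any admissible parameters. There are a smooth, Lipschitz, pseudo-monotone field $B$ on $\mathbb H^2$ with a single zero $o$, and a starting point, for which the algorithm with $C=\mathbb H^2$ does not converge. The same sequence arises when $C$ is a suitable closed ball, on which $B$ is strongly pseudo-monotone.*

*The field.* Put $\lambda=\lambda_0$. The number $q=\nu\lambda/\vartheta_0$ lies in $(0,1)$, so we can define $\delta\in(0,\pi/3)$ by $2\sin(\delta/2)=q$. Let $\tau>0$ be the value of $\tau_m$ in the table when $\zeta_m=\cos\delta$. Choose $R>(2/\tau)\operatorname{artanh}(\cos\delta)$, and define $\ell\in(0,R)$ by

$$\tanh(\tau\ell/2)=\tanh R\,\cos\delta.\tag{4.2}$$

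Fix $o\in\mathbb H^2$. Put $s=d(o,\cdot)$ and $u=\cosh s$, and let $e_1,e_2$ be the radial and angular unit vectors. Then $\operatorname{grad}u=\sinh s\,e_1$, and $K=\sinh s\,e_2$ is the Killing field of rotations about $o$. Set

$$B=\varphi(u)\big(\operatorname{grad}u+\psi(u)K\big).$$

Here $\psi$ is smooth and nonincreasing, with $\psi(\cosh(R-\ell))=\tan\delta$ and $\psi=0$ on $[\cosh R,\infty)$. The function $\varphi$ is smooth and positive, and is chosen so that $\|B\|=\ell/\lambda$ wherever $s\ge R-\ell$.

The field $B$ is smooth and vanishes only at $o$. For $s\ge R$ it equals $(\ell/\lambda)e_1$, whose covariant derivative has norm $(\ell/\lambda)\coth s$. So $B$ is Lipschitz on $\mathbb H^2$.

*Pseudo-monotonicity.* Along a unit-speed geodesic $x(t)$, the number $c=\langle K,x'\rangle$ is constant, and $U(t)=u(x(t))$ satisfies $U''=U$. Put

$$G=\frac{\langle B,x'\rangle}{\varphi(U)}=U'+c\,\psi(U),\qquad h=c\,\psi'(U).$$

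Since $U\ge1$, $\psi\ge0$ and $\psi'\le0$,

$$G'=U+hG-c^2\psi(U)\psi'(U)\ge1+hG.$$

Hence $G(0)\ge0$ implies

$$G(t)\ge\int_0^t\exp\Big(\int_z^th\Big)\,dz>0\qquad(t>0).$$

As $\langle Bx(t),\log_{x(t)}x(0)\rangle=-t\varphi(U)G(t)$, the field is pseudo-monotone. On a fixed ball, $t$ and $|h|$ are bounded and $\varphi(u)$ is bounded below by a positive constant. There $\varphi(U)G(t)\ge\eta t$ for some $\eta>0$, which is strong pseudo-monotonicity.

*The orbit.* Let $C$ be $\mathbb H^2$ or $\mathbb B(o,2R)$. In both cases $\Gamma=\{o\}$. Suppose that $s(g_m)=R$ and $\vartheta_m=\vartheta_0$.

Lemma 2.1, applied at the point $g_m\in C$, gives $d(r_m,g_m)\le\ell$. So $r_m$ is interior to $C$, and both predictors give $r_m=\exp_{g_m}(-\ell e_1)$. This point lies on the ray from $o$ to $g_m$, at radius $R-\ell$. The frame $e_1,e_2$ is parallel along this ray, and

$$a_m=\ell e_1,\qquad\alpha_m=\lambda Br_m=\ell(\cos\delta\,e_1+\sin\delta\,e_2).$$

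Thus $\zeta_m=\cos\delta$ and $\|a_m-\alpha_m\|=q\ell$. The first entry in (3.3) equals $\vartheta_0$, so $\vartheta_{m+1}=\vartheta_0$.

By (4.1), the next step has length $\tau\ell$ and makes the angle $\delta$ with the direction of $o$. The law of cosines and (4.2) give

$$\cosh s(g_{m+1})=\cosh R\cosh\tau\ell-\sinh R\sinh\tau\ell\cos\delta=\cosh R.$$

Starting at radius $R$, we obtain $d(g_m,o)=R$ and $d(g_m,g_{m+1})=\tau\ell$ for all $m$. ∎

**Example 4.2** *Let $\nu\in[13/15,1)$, $\vartheta_0=1$, $\varpi_m=1$ and $\mu_m=0$. There is a problem on $\mathcal X=\mathbb H^2\times\mathbb R$ satisfying (C1)–(C3) for which A5 has an orbit of period four outside $C$.*

Let $\gamma$ be a unit-speed geodesic line in $\mathbb H^2$, and put $c(t)=(\gamma(t),0)$ and $C=c(\mathbb R)$. Let $T,N$ be unit tangent and normal fields along $\gamma$, and let $Z$ be the unit field of the factor $\mathbb R$. All three are parallel on $\gamma(\mathbb R)\times\mathbb R$.

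We take $B=0$ on $C$, so $B$ is pseudo-monotone on $C$ and $\Gamma=C$. With step size $1$, A5 finds $r\in C$ such that $\log_rg-\mathrm{PT}_{r,g}Bg$ is orthogonal to $C$, and moves to $\exp_r(\mathrm{PT}_{r,g}Bg)$. The step size stays $1$ provided that $\|Bg\|\le\nu\,d(g,r)$.

*First step.* Put $g_0=(\gamma(12),9)$ and $Bg_0=12T+5N$. Since $\log_{c(t)}g_0=(12-t)T+9Z$, the only choice is $r_0=c(0)$. We have $\|Bg_0\|=13$ and $d(g_0,r_0)=15$, so the step size stays $1$. The next iterate is

$$g_1=\exp_{c(0)}(12T+5N)\in\mathbb H^2\times\{0\}.$$

Let $c(b)$ be the point of $C$ nearest to $g_1$, and let $h$ be their distance. The formulas for a hyperbolic right triangle give

$$\tanh b=\tfrac{12}{13}\tanh13,\qquad\sinh h=\tfrac5{13}\sinh13>\tfrac{5e}{13}\sinh12>\sinh12.$$

Hence $0<b<\ln5$ and $h>12$.

*Second step.* Put $Bg_1=9Z$. The only choice is $r_1=c(b)$. Since $9<\nu h$, the step size stays $1$, and $g_2=(\gamma(b),9)$.

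*Closing the orbit.* Let $J$ be the reflection of $\mathcal X$ in the totally geodesic surface orthogonal to $C$ at $c((12+b)/2)$. It preserves $C$ and exchanges $g_0$ and $g_2$. Prescribe $Bg_2=J_*Bg_0$ and $B(Jg_1)=J_*Bg_1$. By symmetry, $g_3=Jg_1$ and $g_4=Jg_2=g_0$.

The four points are distinct and lie outside $C$. The prescribed values therefore extend to a smooth, compactly supported field that vanishes on $C$. Such a field is Lipschitz on $\mathcal X$. ∎

**Remark 4.1** Example 4.1 refutes Theorems 3.1–3.4 of [1], and the linear convergence of A1–A4 asserted in Theorems 3.7 and 3.8 there. Its iterates stay in $C$, so it does not depend on how $B$ is defined outside $C$. Example 4.2 refutes Theorem 3.5 of [1].

The proofs in [1] use the same Euclidean points as vertices of several comparison triangles, and impose the Euclidean update formulas on those points. The comparison theorem does not justify this, and Example 4.1 violates the resulting inequality [1, (3.2)]. The experiments in [1] could not detect the problem, because their manifold is isometric to $\mathbb R$.

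## 5 Conclusions

The convergence theorems of [1] do not hold on general Hadamard manifolds. Under (C1)–(C3), computing the correction at the trial point restores convergence in constant curvature, and adding restarts restores it in general. One argument covers all five rules and their full parameter ranges.

We have not estimated the number of restarts. Also, Example 4.2 uses a constraint and iterates outside it, so it leaves open whether the unmodified A5 converges on every Hadamard manifold when $C=\mathcal X$.
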